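# The non-existence of a critical branch length for reconstructing and learning reversible latent tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent tree model, a reversible Markov chain runs for time $t$ along every edge of a binary tree, and only the leaves are observed. The sample complexity of learning such models is usually described through a critical branch length: the root can be reconstructed below it and cannot be reconstructed above it. Mossel, Roch and Sly left open whether this critical length exists for every reversible chain. We show that it does not. For any two disjoint closed subsets of a fixed interval of branch lengths, we construct a symmetric rate matrix that is reconstructible on the first set and forgets the root exponentially fast on the second. The number of samples needed to learn the tree is logarithmic on the first set and polynomial on the second. Adding noise to every edge can therefore make learning exponentially easier, and one model can have any finite number of such transitions.

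**Keywords.** Latent tree models, Reconstruction, Sample complexity, Unsupervised learning, Phase transition

**AMS subject classifications.** 60K35, 60J27, 68Q32

## 1. Introduction

### 1.1. Reconstruction and learning on latent trees

Latent tree models are basic hierarchical models in unsupervised learning and phylogenetics [3, 4]. Let $Q$ be an irreducible reversible rate matrix on a finite set, and let $t>0$ be the *branch length*. A state is placed at the root of the binary tree. Each child independently receives the state of its parent through the channel $e^{tQ}$. Let $\nu_a^h$ be the law of the states on level $h$ when the root is $a$, and set
$$\Delta_h(Q,t)=\max_{a,b}d_{TV}(\nu_a^h,\nu_b^h).$$
Each distance in this maximum is nonincreasing in $h$.

**Definition 1.1.** The pair $(Q,t)$ is **reconstructible** if $\lim_h\Delta_h(Q,t)>0$.

In the learning problem, $Q$ and $t$ are known, but the arrangement of the $2^h$ leaves into a balanced binary tree is not. The learner sees independent samples of the leaves, each drawn with a stationary root. For $h\ge2$, let $s_h(Q,t)$ be the least number of samples from which every such tree can be identified, as an unrooted tree, with probability at least $2/3$.

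### 1.2. Existing results with a critical branch length

Reconstruction holds when the second eigenvalue $\lambda$ of $e^{tQ}$ satisfies $2\lambda^2>1$ [7]. This Kesten–Stigum bound is exact for the symmetric two-state channel [1, 5]. Recent preprints show the same for the ferromagnetic Potts channels with three and four states [13]. It is not exact for very asymmetric two-state channels [8], or for Potts channels with at least five states [16].

For Potts channels a critical length exists even when its value is unknown [8], because an observer of the leaves can simulate additional noise on an edge. Census reconstruction and robust reconstruction also have a critical length, given by the Kesten–Stigum bound [6, 11].

### 1.3. Existing results for general chains and the importance of monotonicity

For the symmetric two-state model, the sample complexity of learning the tree changes from logarithmic to polynomial in the number of leaves at the critical length [4, 10]. For general reversible chains, logarithmic bounds are known in the Kesten–Stigum regime [14].

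Mossel, Roch and Sly [12] obtained logarithmic bounds beyond that regime for certain chains. They also proved a polynomial lower bound above the critical length $g_{\mathrm{ML}}(Q)$, "if it exists". Its existence was left open:

> Is $\{t:(Q,t)\text{ is reconstructible}\}$ an interval for every reversible $Q$?

There are good reasons to expect so. For $s<t$, the channel $e^{tQ}$ is $e^{sQ}$ followed by more noise. Every nontrivial eigenvalue decreases with $t$, as does the mutual information between any two vertices. Non-monotone phase diagrams are known for a different question, uniqueness of Gibbs measures on specially built graphs [2]. We know of no such example for the question above.

### 1.4. Main result

We show that, on a short interval, there is no constraint on where reconstruction holds.

**Main Theorem.** *Let $\eta=5\cdot10^{-5}$, let $I_+$ and $I_-$ be disjoint nonempty closed subsets of $[1,1+\eta]$, and let $\varepsilon>0$. There are a finite symmetric rate matrix $Q$ with positive off-diagonal entries and constants $C,c>0$ such that, for all $h\ge2$:*

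*(a) if $t\in I_+$, then $\Delta_h(Q,t)\ge1-\varepsilon$ and $s_h(Q,t)\le Ch$;*

*(b) if $t\in I_-$, then $\Delta_h(Q,t)\le Ce^{-ch}$ and $s_h(Q,t)\ge e^{ch}/C$.*

The choice $I_-=\{1\}$, $I_+=\{1+\eta\}$ answers the question negatively. Interlacing finite sets give arbitrarily many phase transitions. Rescaling $Q$ moves the interval to any location.

Some restriction on the interval is necessary. Reconstruction at $t$ implies reconstruction at $t/2$, since the tree with branch length $t/2$ contains a subdivided copy of the other. So the ratio $1+\eta$ cannot be replaced by $2$. We do not determine the best ratio. Our state spaces are very large, and the question remains open for a prescribed small number of states.

### 1.5. Structure of the paper and proof sketch

Section 2 introduces chains driven by random linear moves over $\mathbb F_2$. It reduces the bounds on $\Delta_h$ to linear algebra in which the moves are known.

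Section 3 builds the chain in three parts.

1. A *key generator* publishes a stream of bits. The stream reveals a key essentially only when two branch points are at a prescribed distance.
2. A *tower* of registers amplifies this effect. Each register has slightly too little noise to forget its past, and it occasionally reads the registers below it. If those cannot be decoded, the reads supply the missing noise. The total register size doubles at each level, while the published stream does not grow.
3. An *archive* at the top stores the published stream, so that no side information is needed.

Section 4 shows that all registers can be decoded together when $t\in I_+$. When $t\in I_-$, decoding fails at each level in turn, ending with the archive. Section 5 completes the proof.

Linear codes and secret sharing were used to design reconstructible channels in [8, 11], and decoding several levels at a time appears in [8]. Our registers use random hashing in the manner of Slepian and Wolf [15]. The passage from reconstruction to sample complexity follows Mossel [9, 10].

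## 2. Preparation

### 2.1. Notations

Throughout, $\mathbb F=\mathbb F_2$, $t\in[1,1+\eta]$, and
$$\delta=10^{-3}=20\eta,\qquad \kappa=\tfrac12-0.4\,\delta .$$
All estimates are uniform in $t$ over the stated sets. We regard the rooted binary tree as a branch of the $3$-regular tree $\mathbb T$, whose edges are intervals of length $t$.

A **linear system** consists of a finite $\mathbb F$-vector space $V$ and finitely many **moves** $\mu$ with rates $r_\mu>0$. A move has a subspace $\Lambda_\mu\subseteq V\times V$ that projects onto both factors. It sends $x$ to a uniform $x'$ with $(x,x')\in\Lambda_\mu$. It may also **publish** some bits, which are linear functions of $(x,x')$. Every move $\mu$ is required to have a reversal $\mu^*$ of the same rate, obtained by exchanging $x$ and $x'$.

Place the moves on the edges as independent Poisson processes, and call their occurrences **marks**. Because of the reversals, the orientation of an edge does not affect their law.

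A **history** on a subtree is a $V$-valued function that is constant on the components between marks and satisfies the relation $\Lambda_\mu$ at each mark $\mu$. Histories form a vector space, and any value at one point extends to a history. A history is **silent** if all its published bits are zero. Given the marks, running the system down a finite rooted tree produces a uniform history with the given root value.

The **radius** $\mathcal R(v)$ of a vertex $v$ is the least integer $r$ such that every $x\in V$ is the value at $v$ of a history on $\mathbb T$ that vanishes beyond distance $r$ from $v$. If there is no such $r$, the radius is infinite.

### 2.2. Preliminary analyses

Let $D=2/\eta+2$ and $K=3D$. Start with the rooted binary tree of depth $K+1$. For vertices $x,y$ on level $K$, possibly equal, define the **test tree** $T_{xy}$ as follows. Let $x',y'$ be their ancestors on level $K-3$. If the last common ancestor of $x'$ and $y'$ has level at least $K-3-D$, delete it and its descendants. Otherwise delete $x'$, $y'$ and their descendants.

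The test tree has these properties:

- It contains neither $x$ nor $y$, and all its leaves are on level $K+1$.
- It has at most three vertices of degree two, including the root, and they are at least $D$ steps apart.
- Every edge has an endpoint of degree three that has a neighbor of degree three.

**Lemma 2.1.**

*(a) Let $U\subseteq\mathbb F^H$ be a subspace, and let $N$ be the span of at least $(\frac12+\eta)H$ independent uniform vectors. With probability at least $1-2^{1-\eta H/2}$,*
$$\dim(U+N)\ge\min\{H,\ \dim U+(1+\eta)H/2\}.$$

*(b) Give each edge $e$ of a test tree an independent uniform matrix $\Gamma_e$ with $H$ rows and at most $(1-\eta)H/2$ columns. With probability $1-O(2^{-\eta H})$, the equations*
$$a_v+a_w=\Gamma_{vw}z_{vw}\ \text{ on all edges},\qquad a_v=0\ \text{ on all leaves}$$
*have only the solution $a=0$, $z=0$.*

*Proof.* (a) Project $\mathbb F^H/U$ onto a space of dimension $k=\min\{H-\dim U,\lceil(1+\eta)H/2\rceil\}$. A union bound over nonzero linear forms shows that the vectors fail to span it with probability at most $2^{k-(1/2+\eta)H}$.

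(b) Fix a connected set $W$ of non-leaf vertices, $g$ of which have degree two. Exactly $u=|W|+2-g\ge2$ edges leave $W$, and $2u-3+g$ edges meet it.

If $W$ is a component of the support of $a$, then $z_e\ne0$ on every leaving edge. For fixed such $z$, the $u$ corresponding vectors $\Gamma_ez_e$ are independent and uniform. Given the inner edges, one of these vectors determines $a$ on $W$. The others then match with probability $2^{-(u-1)H}$. So $W$ is a component of some solution with probability at most $2^{\theta H}$, where
$$\theta=\tfrac12(1-\eta)(2u-3+g)-(u-1).$$
If $g\le1$, then $\theta\le-\eta$. If $g\in\{2,3\}$, then $u\ge D$ and $\theta\le1-\eta u\le-1$.

A union bound over $W$ gives $a=0$. Finally, each $\Gamma_e$ is injective with probability at least $1-2^{-H/2}$. ∎

### 2.3. Sufficient conditions for the two phases

Suppose that some blocks of coordinates of $V$ are designated as **registers**. One register $A\subseteq V$ is the **archive**, and we require $(c,c)\in\Lambda_\mu$ for all $c\in A$ and all $\mu$. In other words, translating the archive commutes with every move.

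Call the marks on a test tree **good** if every edge carries a mark and the following hold.

- **(G1)** Consider the histories whose registers other than $A$ vanish on all leaves. For any two leaves, the difference of their archive values ranges over a proper subspace of $A$.
- **(G2)** If all registers of a history vanish on the leaves, then they vanish everywhere.

Goodness depends only on the sequence of moves on each edge.

**Proposition 2.2.** *Let $0<\epsilon\le4^{-K-2}$. Consider a system as above, of total rate at least $1$, that includes the move $V\times V$. Assume that:*

*(i) for $t\in I_+$, all test trees are good with probability at least $1-\epsilon$;*

*(ii) for $t\in I_-$, $\mathbf P(\mathcal R(v)>r)\le Ce^{-cr}$ for all $r$.*

*Then there is a symmetric $Q$ with positive off-diagonal entries such that $\Delta_h\ge1-5\epsilon$ on $I_+$ and $\Delta_h\le C'e^{-c'h}$ on $I_-$.*

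*Proof.* **Step 1: the chain.** The observer does not see the marks, so we record them in the archive. Let $M$ be a large integer, and call the elements of $[M]$ tokens. A **label** is a triple $(\xi,\mu,\xi')$ of two tokens and a move, identified with $(\xi',\mu^*,\xi)$. Fix a basis $(e_i)$ of $A$.

A state consists of a token and one copy of $V$ for each pair $(\omega,i)$, where $\omega$ is a label. At rate $r_\mu$, the following happens:

1. The token $\xi$ is replaced by a uniform token $\xi'$.
2. Every copy executes $\mu$ independently.
3. For the label $\omega=(\xi,\mu,\xi')$ and each $i$, the **tag** $e_i$ is added to copy $(\omega,i)$.

A move followed by a tag $c$ has transition probability $\mathbf 1\{(x,x'+c)\in\Lambda_\mu\}\,|V|/|\Lambda_\mu|$. Since $(c,c)\in\Lambda_\mu$, this is unchanged when we exchange $x$ with $x'$ and $\mu$ with $\mu^*$. Hence $Q$ is symmetric. The move $V\times V$ makes its off-diagonal entries positive.

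Tags commute with moves. We may therefore first generate the marks and the untagged copies, and then draw the tokens independently and add the tags.

**Step 2: decay on $I_-$.** Let $h'=\lceil c_1h\rceil$ for a small constant $c_1>0$. Except with probability
$$(2/e)^{h'}+2^{h'+1}Ce^{-c(h-h'-1)},$$
every path from the root to level $h'$ carries a mark, and $\mathcal R(w)<h-h'$ for all $w$ of level at most $h'$. Fix such marks and all newly drawn tokens, and compare two root states.

The tokens on level $h$ agree. The copies are conditionally independent. The level-$h$ values of each copy are uniform on a coset of $W_0$, the space of level-$h$ values of histories that vanish at the root. The two cosets differ by terms of two kinds.

- A change of root value contributes the level-$h$ values of a history. Subtracting a history with the same root value that vanishes on level $h$ shows that this term is in $W_0$.
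- A change of root token changes tags only at the first mark on each path. Each change contributes a constant $c\in A$ on the leaves below a vertex $w$ of level at most $h'$. On the subtree of $w$, take a history that equals $c$ at $w$ and vanishes on level $h$. Add the constant history $c$, and extend by zero outside the subtree. This shows that the term is in $W_0$.

The conditional laws thus coincide, which proves the decay.

**Step 3: decoding one test tree.** Let $t\in I_+$. Choose $B$ so that the tree of depth $K+1$ carries more than $B$ marks with probability at most $\epsilon/2$.

A **scenario** on a test tree specifies the sequence of moves on each edge and the tokens between them. It is **admissible** if the moves are good, there are at most $B$ of them, and the tokens are distinct.

The decoder receives the registers of all copies at the leaves. Among the admissible scenarios that can produce these data from some root state, it picks one with the fewest marks, together with any matching run. It outputs the list of at most $B+1$ register values along the path between the two children of the root.

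Fix the root state, the marks and the untagged copies, and suppose that the marks are good and at most $B$ in number. Let $y_{\omega,i}$ be the untagged leaf registers of copy $(\omega,i)$. For each assignment $\mathbf m$ of at most $B$ moves to the edges, let $W_{\mathbf m}$ be the space of leaf registers of its histories, and put
$$E_{\mathbf m}=\{\omega:\ y_{\omega,i}\notin W_{\mathbf m}\text{ for some }i\}.$$
The number of assignments does not depend on $M$. So, with probability $1-O(1/M)$ over the new tokens, the true scenario is admissible and its labels avoid every $E_{\mathbf m}$ of size at most $2B$. Assume this event.

Let $\mathbf m$ be the moves of the chosen scenario. A label that occurs in neither scenario contributes no tags, so it is not in $E_{\mathbf m}$. Thus $|E_{\mathbf m}|\le2B$, and no true label is in $E_{\mathbf m}$.

Take a true label $\omega$. Let $\chi$ be the indicator of the leaves below its mark. Define $\chi'$ likewise in the chosen scenario, with $\chi'=0$ if $\omega$ is absent. For every $i$, consistency with the data shows that $W_{\mathbf m}$ contains the configuration with archive $(\chi+\chi')e_i$ and all other registers zero. By (G1), $\chi+\chi'$ is constant.

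Call a maximal path whose inner vertices have degree two a *segment*. Every edge splits the leaves nontrivially, and two edges give the same split only if they lie in the same segment. So every true label occurs in its correct segment. By minimality, no other label occurs.

The labels of a segment form a simple path of tokens. The token at a vertex of degree three is the only one shared by its three segments. This fixes the order and orientation of all moves. The two scenarios therefore differ only in the positions of the vertices of degree two within the segments.

In each copy, the difference of the two runs is now a history whose registers vanish on the leaves. By (G2), the output is correct. Taking $M$ large, the decoders $\Psi_{xy}$ of all test trees are simultaneously correct with probability at least $1-2\epsilon$, for every root state.

**Step 4: recursion.** Suppose that each vertex on level $K$ supplies an estimate of the registers of its two children. Find a vertex $x$ such that the outputs $\Psi_{xy}$ agree for all $y$, and return that output. If there is no such $x$, return a fixed list. The two ends of the returned list estimate the registers of the children of the root.

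Assume that all $\Psi_{xy}$ are correct on the true data, and that only the estimate from $x^*$ may be wrong. Then $x^*$ qualifies. Any qualifying $x$ returns $\Psi_{xx^*}$, which ignores $x^*$ and is correct.

Apply this rule recursively from level $jK+1$, and let $p_j$ be the largest error probability over root states. The subtrees are conditionally independent given level $K$. Hence $p_0=0$ and
$$p_{j+1}\le2\epsilon+4^Kp_j^2,$$
so $p_j\le4\epsilon$ for all $j$.

A correct list contains the registers of the root, which have at least $2^M$ possible values. Fix a root state $a$. By averaging, there is a state $b$ whose registers are listed under $a$ with probability at most $(B+1)2^{-M}\le\epsilon$. Under $b$, they are listed with probability at least $1-4\epsilon$. Thus $\Delta_{jK+1}\ge1-5\epsilon$ for all $j\ge1$, and monotonicity in $h$ finishes the proof. ∎

## 3. Recursive construction

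### 3.1. A key that detects the branch length

Fix $t_0\in I_+$, an integer $k\ge2$, and rates $\alpha,R>0$. A **generator** has bits $x_0,\dots,x_k$ and two pads $y,y'\in\mathbb F^3$. Its moves are as follows.

- **Reset.** At rate $k/t_0$, resample all coordinates.
- **Swap.** For each $1\le i\le k$, at rate $1$, exchange $x_{i-1}$ and $x_i$.
- **Renewal.** For each pad, at rate $R$, publish a uniformly chosen coordinate, resample the pad, and publish an independently chosen coordinate of the new pad.
- **Probe.** At rate $\alpha$, publish $x_k+y_1'+y_2'+y_3'$.

Here and below, random choices of coordinates, coefficient vectors and matrices are part of the mark.

The **key** is $x_0+y_1+y_2+y_3$. The **cell** of a point is its component in $\mathbb T$ with the resets removed. A point $z$ is **hidden** if some silent history supported in its cell has key $1$ at $z$. Otherwise it is **exposed**.

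Let $e$ be an edge, $w$ an endpoint of $e$, and $w'$ a neighbor of $w$. Let $T^*$ be the union of the five edges that meet $w$ or $w'$. A point $z\in e$ is **readable** if every silent history on $T^*$ has key $0$ at $z$.

**Lemma 3.1.** *There is a neighborhood $O$ of $t_0$ with the following property. For every $\theta>0$, one can choose $k,\alpha,R$ and $\beta>0$ so that*
$$\beta\int_e\mathbf P(z\text{ readable})\,dz\ge5\quad(t\in O),\qquad
\beta\int_e\mathbf P(z\text{ exposed})\,dz\le\theta\quad(t\in I_-).$$

*Proof.* Put $\phi(x)=xe^{1-x}$ and
$$\psi(\tau)=e^{-k\tau/t_0}\,\tau^k/k!=\psi(t_0)\,\phi(\tau/t_0)^k .$$
The function $\phi$ has its unique maximum $\phi(1)=1$, and $\phi(x)<3/4$ for $x\ge1.99$. Choose $3/4\le\phi_-<\phi_+<1$ with $\phi(t/t_0)\le\phi_-$ on $I_-$. Let $O=\{t:\phi(t/t_0)>\phi_+\}$.

Follow the content of slot $0$ along a path of length $\tau$. To reach slot $k$, it needs the swaps $1,\dots,k$ in that order. It leaves any slot at rate at most $2$. The probability that it ends in slot $k$ without a reset is therefore between $e^{-2\tau}\psi(\tau)$ and $\psi(\tau)$.

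*Lower bound.* Consider the following independent events.

1. In the three directions from $w$, the first renewals of $y$ occur at distances in $[1/R,2/R]$. On the side of $w$, they publish three different coordinates.
2. The same holds for $y'$ at $w'$.
3. There is a probe on $ww'$ within $1/R$ of $w'$.
4. There is no reset or swap within $2/R$ of $w$ or $w'$, and slot $0$ at $w$ is carried to slot $k$ at $w'$ without a reset.

The first two have positive constant probability. For large $R$, the third has probability at least $\alpha/(2R)$, and the fourth at least $e^{-2t}\psi(t)/2$.

On these events, a silent history has $y'=0$ and hence $x_k=0$ near $w'$. It therefore has $x_0=0$ and $y=0$ within $1/R$ of $w$. For $t\in O$ this gives
$$\int_e\mathbf P(z\text{ readable})\,dz\ge c_0\,\alpha R^{-2}\psi(t_0)\phi_+^k, \tag{3.1}$$
with an absolute constant $c_0>0$.

*Upper bound.* Call a component of $\mathbb T$ between renewals of a pad a *lifetime* of that pad. A lifetime containing no vertex has only two ends, so one coordinate is published at neither end. If the $y$-lifetime of $z$ is of this kind, set that coordinate to $1$ on its intersection with the cell. This shows that $z$ is hidden.

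If $z$ is at position $a\in(0,t)$ on its edge, its lifetime contains a vertex with probability at most
$$\pi_R(z)=e^{-Ra}+e^{-R(t-a)}.$$

There is a second way to hide $z$. Put a $1$ in slot $0$ at $z$ and follow it through the cell. This affects only the probes at which it occupies slot $k$. Suppose that the $y'$-lifetime of each such probe contains no vertex and no other probe. Then an unpublished coordinate of $y'$ cancels each of them, and $z$ is hidden.

For a probe at $z'$, this condition fails with probability at most $\pi_R(z')+2\alpha/R$. The two ways of hiding $z$ involve independent marks. Counting the probes by the Mecke formula gives
$$\mathbf P(z\text{ exposed})\le\pi_R(z)\int_{\mathbb T}\alpha\,\psi(\operatorname{dist}(z,z'))\Big(\pi_R(z')+\frac{2\alpha}R\Big)dz'.$$

On each edge, $R\pi_R(z)\,dz$ converges to unit masses at the two endpoints. Also, $\psi$ decays faster than the tree grows. Thus, uniformly in $t$,
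$$\limsup_{R\to\infty}R^2\!\int_e\mathbf P(z\text{ exposed})\,dz\le
6\alpha\sum_{j\ge1}3\cdot2^{j-1}\psi(jt)+4\alpha^2\!\int_{\mathbb T}\psi(\operatorname{dist}(w,z'))\,dz'.$$
For $t\in I_-$ we have $\phi(jt/t_0)\le\phi_-$ for all $j\ge1$. Moreover, $\sum_j2^j\phi(jt/t_0)$ is bounded by an absolute constant. Given $k$, choose $\alpha$ small and then $R$ large. Then
$$\int_e\mathbf P(z\text{ exposed})\,dz\le C_0\,\alpha R^{-2}\psi(t_0)\phi_-^k, \tag{3.2}$$
with $C_0$ absolute.

The ratio of the bounds (3.1) and (3.2) tends to infinity with $k$. Choose $k$ so that it exceeds $5/\theta$, and normalize by $\beta$. ∎

### 3.2. The tower

Cover $I_+$ by finitely many neighborhoods from Lemma 3.1. Take one type of generator for each, with the values of $\theta$ summing to at most $10^{-3}$.

The system $\mathcal S_0$ consists of a bit $b$, resampled at rate $1$, and $\ell$ independent generators of each type. Each generator is **used** at rate $\beta/\ell$, with the $\beta$ of its type. A use publishes $b$ plus the key. We call $b$ the **top** of $\mathcal S_0$ and put $H_0=1$.

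The top of each system will be read by the next level at the points of an independent Poisson process of rate $\delta$, called **taps**. A point $z$ is **$r$-free** if every value of the top is attained at $z$ by a silent history that

- vanishes beyond distance $r$ from $z$, and
- has zero top at every tap other than $z$.

**Lemma 3.2.** *One can fix $\ell$ and $r_0$ so that the following hold in $\mathcal S_0$.*

*(a) Let $t\in I_+$, and let $e\subset T^*$ be as above. With probability at least $0.35$, every silent history on $T^*$ has $b=0$ throughout $e$.*

*(b) Let $t\in I_-$. Each point is $r_0$-free with probability at least $0.95$.*

*(c) The radius has an exponential tail.*

*Proof.* (a) Take a type whose neighborhood contains $t$. Each generator of this type has a readable use on $e$ with probability at least $5/\ell-O(\ell^{-2})$. Independently, $b$ is not resampled on $e$ with probability $e^{-t}$. The claim follows for large $\ell$, since $e^{-t}(1-e^{-5})>0.36$.

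(b) Let $Z$ be the component of $z$ between resamplings of $b$. The expected number of edges that meet $Z$ is at most
$$1+2\sum_{j\ge1}2^je^{-(j-1)}<17.$$
So $Z$ contains a tap with probability at most $0.018$, and an exposed use with probability at most $0.017$.

Cells also have finite expected length. Hence, with probability $1-O(1/\ell)$, no use in $Z$ shares its cell with another use of the same generator.

Outside these bad events, set $b=1$ on $Z$ and $b=0$ elsewhere. Cancel each use in $Z$ by a history that witnesses that it is hidden. The result is silent. It is supported within distance $r_0$ of $z$, except with a probability that tends to zero as $r_0\to\infty$.

(c) Resets and resamplings have rate at least $1$. So the corresponding components reach $j$ steps from a vertex with probability $O((2/e)^j)$. Extend the prescribed values inside these components, and by zero outside. ∎

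Let $\sigma$ be the expected number of bits that $\mathcal S_0$ publishes per unit length. Fix $J\ge1$ with
$$\delta\,2^J\ge2^{K+5}\sigma, \tag{3.3}$$
and let $n$ be a large multiple of $1000$.

For $1\le j\le J$, the system $\mathcal S_j$ consists of $n$ independent copies of $\mathcal S_{j-1}$ and a new top $a\in\mathbb F^{H_j}$, where $H_j=2nH_{j-1}$. It has two new kinds of moves.

- **Noise.** At rate $\kappa H_j$, add $\zeta g$ to $a$. The uniform vector $g$ is part of the mark, and $\zeta$ is a fresh uniform bit.
- **Tap.** For each copy, at rate $\delta$, add to $a$ the top of that copy multiplied by a uniform $H_j\times H_{j-1}$ matrix.

The final system $\mathcal S_{J+1}$ consists of $n$ copies of $\mathcal S_J$ and a top $A$, the archive, of dimension
$$H_{J+1}=\delta nH_J=\delta\,2^Jn^{J+1}.$$
The archive has taps as above, but no noise. In addition, whenever a lower move publishes a bit $\zeta$, it adds $\zeta g$ to the archive. Here $g$ is a uniform vector, chosen independently for each bit as part of the mark.

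The registers are all the tops of levels $1,\dots,J+1$. Every move has a reversal of the same rate. No move reads the archive, so translating it commutes with every move.

## 4. Concentration analysis

In this section $\mathcal S_0$ and $J$ are fixed and $n\to\infty$. We first show that freeness passes up the tower.

**Lemma 4.1.** *There are $r_1,\dots,r_J$, independent of $n$, with the following property. For large $n$ and $t\in I_-$, each point is $r_j$-free in $\mathcal S_j$ with probability at least $0.95$.*

*Proof.* Assume the claim for level $j-1$, starting from Lemma 3.2(b), and write $H=H_j$.

For an edge $e$, let $N_e$ be spanned by the noise vectors of level $j$ on $e$ and by the columns of the matrices at the $r_{j-1}$-free taps of the $n$ copies on $e$. By the Mecke formula, the expected number of these vectors is at least
$$t(\kappa H+0.95\,\delta nH_{j-1})\ge(\tfrac12+\tfrac32\eta)H .$$
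The copies are independent, and their numbers of taps are Poisson. So there are at least $(\frac12+\eta)H$ vectors with probability $1-o(1)$. Freeness does not depend on these vectors. They are therefore independent and uniform given the lower marks and the positions of all marks.

By freeness and linearity, we may prescribe the values read at finitely many free taps. This uses silent lower histories that read zero at all other taps. Consequently, every finitely supported family $(a_v)$ with
$$a_v+a_w\in N_{vw}\quad\text{on all edges} \tag{4.1}$$
gives the top values of a silent history. Its top can be taken to vanish on every edge with $a_v=a_w=0$. Its support lies within $r_{j-1}+2$ of the support of $(a_v)$.

Now consider the taps that read the top of level $j$. Call an edge *clear* if it has none. For a directed edge $(p,v)$, let $w_1,w_2$ be the other neighbors of $v$. Call $v$ *open* if $vw_1$ and $vw_2$ are clear. Define $U_0(p,v)=\{0\}$ and
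$$U_{i+1}(p,v)=\begin{cases}\big(U_i(v,w_1)+N_{vw_1}\big)\cap\big(U_i(v,w_2)+N_{vw_2}\big)&\text{if $v$ is open},\\ \{0\}&\text{otherwise.}\end{cases}$$
Each element of $U_i(p,v)$ extends into the branch beyond $v$ as a solution of (4.1). The extension is supported within $i$ steps, and it vanishes at both ends of every edge of that branch that is not clear.

Put $m=1/\eta$. Call $(p,v)$ **absorbing** if it is clear and $U_m(p,v)+N_{pv}=\mathbb F^H$. Then every value at $p$ extends through this edge in the same way.

With probability $1-o(1)$, Lemma 2.1(a) applies to all of the boundedly many sums in this definition. For an open $v$ and either child $w$, the dimension formula for an intersection then gives
$$\dim U_{i+1}(p,v)\ge\min\{H/2,\ \dim U_i(v,w)+\eta H\}.$$
If an outward path of $m$ open vertices starts at $v$, then $\dim U_m(p,v)\ge H/2$. If $(p,v)$ is also clear, it is absorbing.

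A vertex fails to be open with probability at most $2\delta t$. So the probability $q_i$ that there is no such path of $i$ vertices satisfies $q_0=0$ and $q_{i+1}\le2\delta t+q_i^2$. Hence $q_i\le3\delta$, and a directed edge is absorbing with probability at least $1-5\delta$ for large $n$.

Let $z$ lie on the edge $vw$. Suppose that this edge is clear and the four edges directed away from it are absorbing. Then any common value $a_v=a_w$ extends, with the top constant on $vw$. So $z$ is $r_j$-free for $r_j=r_{j-1}+2m+6$. This happens with probability at least $1-22\delta>0.95$. ∎

**Lemma 4.2.** *For every sufficiently large $n$, the radius of $\mathcal S_{J+1}$ has an exponential tail, uniformly in $t\in I_-$.*

*Proof.* We prove this for each $\mathcal S_j$ by induction, starting from Lemma 3.2(c). Consider $\mathcal S_j$ by itself. Nothing reads its top, so we regard every edge as clear. The preceding proof shows that a directed edge is then absorbing with probability $1-o(1)$.

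The same holds for $j=J+1$. There the expected number of vectors spanning $N_e$ is at least $0.95H_{J+1}$, and silent lower histories affect the archive only through taps.

Whether an edge is absorbing depends only on the marks within a distance that is independent of $n$. So, for large $n$, a given directed path of $3h$ edges has no absorbing edge with probability $O(2^{-6h})$. By a union bound and the induction hypothesis, both of the following hold at a vertex $v$, except with probability exponentially small in $h$:

- all $n$ lower copies have radius at most $h$;
- every outward path has an absorbing edge between steps $2h$ and $5h$.

Prescribe a value of $\mathcal S_j$ at $v$. Choose lower histories with the required values that vanish beyond distance $h$. Extend the top outward from $v$ with all noise bits zero. Beyond distance $h$ it stops changing.

On each outward path, use the first absorbing edge after step $2h$ to bring the top to zero. The lower histories added for this purpose are silent and read zero at all other taps. For large $h$ they also vanish at $v$. The resulting history has the prescribed value at $v$ and vanishes beyond distance $6h+O(1)$. ∎

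**Lemma 4.3.** *For $t\in I_+$, all test trees are good for $\mathcal S_{J+1}$ with probability $1-o(1)$.*

*Proof.* There are boundedly many test trees, so fix one. Every edge carries a mark with probability $1-o(1)$. We first show that, with probability $1-o(1)$, the following holds for the system below the archive.

$(*)$ *If the registers of a silent history vanish on the leaves, then they vanish everywhere.*

Consider a register of level $1$. Every edge $e$ lies in a copy of $T^*$ inside the test tree. By Lemma 3.2(a), each of the $n$ bits below the register is forced to vanish on $e$ with probability at least $0.35$. These events are independent of each other and of the taps.

Let $\Gamma_e$ consist of the noise vectors on $e$ and the vectors at the taps of the remaining bits. Its expected number of columns is at most
$$t(\kappa+0.325\,\delta)H_1=t(\tfrac12-\tfrac32\eta)H_1\le(\tfrac12-\eta)H_1 .$$
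By a Chernoff bound, it has at most $(1-\eta)H_1/2$ columns, except with probability $e^{-\Omega(n)}$. Lemma 2.1(b) then forces the register and all its increments to vanish.

At a level $2\le j\le J$, all taps read zero by induction. Only the noise vectors remain, and the same argument applies. A union bound over the polynomially many registers proves $(*)$.

By (3.3), the expected number of bits published on the test tree is at most
$$2^{K+2}t\,\sigma n^{J+1}\le H_{J+1}/4.$$
With probability $1-o(1)$, there are at most $H_{J+1}/2$ of them.

Consider all lower histories whose registers vanish on the leaves. Call the list of their published bits and of the values tapped by the archive their *stream*. By $(*)$ and linearity, the published bits determine the stream. So the streams form a space of dimension at most $H_{J+1}/2$. The difference of the archive between two leaves is a linear function of the stream, which proves (G1).

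The space of streams is independent of the vectors and matrices used to update the archive. Fix a nonzero stream. Choose an edge on which it is nonzero, and two leaves separated by that edge. The difference of their archive values is uniform, so it vanishes with probability $2^{-H_{J+1}}$.

Thus, except with probability $2^{-H_{J+1}/2}$, only the zero stream is compatible with an archive that vanishes on all leaves. For that stream the archive vanishes everywhere, and by $(*)$ so do the other registers. This proves (G2). ∎

## 5. Proof of the Main Theorem

Take $\epsilon=\min\{\varepsilon/5,\,4^{-K-2}\}$. Fix $n$ so large that Lemma 4.2 applies and the probability in Lemma 4.3 is at least $1-\epsilon/2$.

Add the move $V\times V$ to $\mathcal S_{J+1}$. Choose its rate so small that it occurs in the tree of depth $K+1$ with probability at most $\epsilon/2$. Every old history remains a history, so the radius does not increase. Proposition 2.2 now gives $Q$ and both bounds on $\Delta_h$.

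It remains to bound the sample complexity. The stationary law of $Q$ is uniform. Let $q$ be the number of states.

**The case $t\in I_-$.** Take two trees that have the same four subtrees of height $h-2$ but pair them differently. Given their roots, these subtrees are independent. So both leaf laws are within $4\Delta_{h-2}$ of $(\nu_a^{h-2})^{\otimes4}$, for any fixed state $a$.

The laws of $s$ samples are then within $8s\Delta_{h-2}$ of each other. Success with probability $2/3$ on both trees requires
$$s\ge\frac1{24\Delta_{h-2}},$$
which proves (b).

**The case $t\in I_+$.** There are finitely many pairs of states, and their distances are monotone in the depth. So one pair $a,b$ satisfies $d_{TV}(\nu_a^j,\nu_b^j)\ge1/2$ for all $j$. Put
$$F_j=\{\nu_a^j>\nu_b^j\},\qquad f_j(x)=\nu_x^j(F_j).$$
The event $F_j$ is invariant under automorphisms of the rooted tree, and $\operatorname{Var}f_j\ge1/(8q)$.

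Consider two subtrees of height $j$ whose roots are $2i$ steps apart. By reversibility, both satisfy $F_j$ with probability $\langle f_j,e^{2itQ}f_j\rangle$, where the inner product is taken under the uniform law. By the spectral theorem, the value at $i=1$ exceeds every value at $i\ge2$ by at least
$$g=\frac1{8q}\min_{\gamma,\,t}\big(e^{-2t\gamma}-e^{-4t\gamma}\big)>0 .$$
Here $\gamma$ ranges over the nonzero eigenvalues of $-Q$, and $t$ over $[1,1+\eta]$.

By Hoeffding's inequality, $O(h/g^2)$ samples estimate all these probabilities to within $g/3$, with probability at least $2/3$. The union bound runs over the fewer than $4^{h+1}$ pairs of subtrees of the true tree.

On this event, start from the leaves and repeatedly pair each subtree with the one that maximizes the estimate. By induction on the height, this pairs every subtree with its sibling. Hence $s_h(Q,t)\le Ch$, which proves (a). ∎

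## References

1. P. M. Bleher, J. Ruiz and V. A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79, 1995.
2. G. R. Brightwell, O. Häggström and P. Winkler. Nonmonotonic behavior in hard-core and Widom–Rowlinson models. *J. Stat. Phys.* 94, 1999.
3. M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. *J. Mach. Learn. Res.* 12, 2011.
4. C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Related Fields* 149, 2011.
5. W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
6. S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.
7. H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.
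8. E. Mossel. Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11, 2001.
9. E. Mossel. On the impossibility of reconstructing ancestral data and phylogenies. *J. Comput. Biol.* 10, 2003.
10. E. Mossel. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356, 2004.
11. E. Mossel and Y. Peres. Information flow on trees. *Ann. Appl. Probab.* 13, 2003.
12. E. Mossel, S. Roch and A. Sly. On the inference of large phylogenies with long branches: how long is too long? *Bull. Math. Biol.* 73, 2011. arXiv:1001.3480.
13. OpenAI. *The exact reconstruction threshold for the three-state symmetric channel* and *The reconstruction threshold for the ferromagnetic four-state Potts model.* Preprints, github.com/openai/math, 2026.
14. S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields* 169, 2017.
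15. D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19, 1973.
16. A. Sly. Reconstruction for the Potts model. *Ann. Probab.* 39, 2011.
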